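# Entropy power and the nonlinear prediction error for a class of deterministic stationary sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary sequence with spectral density $f$ is deterministic if the error $\sigma_n^2(f)$ of the best linear predictor based on $n$ past values tends to zero. Rosenblatt (1957) found the rate for a density $f_a$ with essential zeros. Babayan, Ginovyan and Taqqu (2021) showed that multiplying such a density by a suitable function multiplies the error asymptotically by the geometric mean of that function.

We study the error $\mathcal E_n$ of the best *nonlinear* predictor when a weakly mixing sequence $\xi$ with bounded spectral density is passed through a filter with squared gain $2\pi f$. We assume that $\ln f$ is not integrable, but is locally integrable off a closed null set. We prove that $\limsup \mathcal E_n/\sigma_n^2(f)$ is at most the entropy power $N(\xi)$, whatever the phase of the filter. The ratio converges to $N(\xi)$ if $f=f_a$, if $\xi$ has an independent Gaussian white component, or if $\xi$ is i.i.d. and both its law and $f$ satisfy mild regularity conditions. In these cases, if $N(\xi)>0$, the predictive distribution is asymptotically normal. For arbitrary i.i.d. inputs of finite variance, the ratio converges along a set of density one.

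## 1. Introduction

Let $\xi(t)$, $t\in\mathbb Z$, be a real, centered, strictly stationary sequence with a bounded spectral density, and let
$$X(t)=\sum_{k\in\mathbb Z}\psi_k\,\xi(t-k),\qquad \psi_k\in\mathbb R,\quad \sum_k\psi_k^2<\infty. \tag{1.1}$$
These assumptions are in force throughout. We call $\xi$ the *input* and $\psi(\lambda)=\sum\psi_ke^{ik\lambda}$ the *filter*, and we put $f=|\psi|^2/(2\pi)$. If the input is uncorrelated with unit variance, then $f$ is the spectral density of $X$.

Let $\mathcal G_n$ be the $\sigma$-field generated by $X(-n),\dots,X(-1)$. The best predictor of $X(0)$ from these observations, and its error, are
$$\hat X_n=\mathbb E[X(0)\mid\mathcal G_n],\qquad \mathcal E_n=\mathbb E|X(0)-\hat X_n|^2 .$$
We compare $\mathcal E_n$ with the linear prediction error
$$\sigma_n^2(f)=\min_{c_1,\dots,c_n}\int_{-\pi}^{\pi}\Big|1-\sum_{k=1}^nc_ke^{ik\lambda}\Big|^2f(\lambda)\,d\lambda .$$
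By the Kolmogorov–Szegő theorem, $\sigma_n^2(f)\to2\pi G(f)$, where $G(f)=\exp\{\frac1{2\pi}\int\ln f\,d\lambda\}$. Our subject is the *deterministic* case $G(f)=0$.

The study of rates in this case began with Rosenblatt, who considered the even density
$$f_a(\lambda)=\frac{\exp\{(2\lambda-\pi)(a/2)\cot\lambda\}}{\cosh\{\pi(a/2)\cot\lambda\}},\qquad 0<\lambda<\pi,\quad a>0 .$$
It is comparable to $\exp\{-\pi a/|\sin\lambda|\}$.

**Theorem A** (Rosenblatt [15]). *There is an explicit constant $c_a>0$ such that $\sigma_n^2(f_a)\sim c_an^{-a}$.*

Babayan, Ginovyan and Taqqu [3], and Babayan and Ginovyan [1], extended this theorem by means of the relation
$$\lim_{n\to\infty}\frac{\sigma_n^2(fg)}{\sigma_n^2(f)}=G(g), \tag{1.2}$$
which they proved for factors $g$ with power type singularities. Relations of this kind go back to Máté, Nevai and Totik [10]. Borichev, Kononova and Sodin [4] estimated $\sigma_n(f)$ for more general deep zeros and showed that (1.2) can fail for general $g$. See [2] for a survey.

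All these results concern linear predictors. For a non-Gaussian sequence they leave open how well it can actually be predicted. Kanter [8] and Shepp, Slepian and Wyner [16] bounded the nonlinear error of a moving average from below by entropy, but their bound is zero in the deterministic case. We know of no earlier sharp asymptotics for $\mathcal E_n$ for non-Gaussian deterministic moving averages.

The result of this paper is the formula
$$\lim_{n\to\infty}\frac{\mathcal E_n}{\sigma_n^2(f)}=N(\xi):=\frac{e^{2\bar h(\xi)}}{2\pi e}, \tag{1.3}$$
where $\bar h(\xi)$ is the differential entropy rate of the input. We prove the upper bound for every weakly mixing input and every deterministic $f$ whose logarithm is locally integrable off a closed null set. The lower bound is proved under any one of several further conditions, listed in Section 4. For Rosenblatt's density no further condition on the input is needed.

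If $\xi$ is Gaussian with spectral density $g/(2\pi)$, then $\mathcal E_n=\sigma_n^2(fg)$ and $N(\xi)=G(g)$. Thus (1.2) is the Gaussian form of (1.3). For non-Gaussian inputs, (1.3) is special to deterministic sequences: without determinism it is false (Example 6.3).

The proof rests on the following mechanism. The finite past reveals the component of the input at frequency $\lambda$ up to a future time of about $\tau(\lambda)\ln(1/\sigma_n)$, where $\tau$ is determined by the zeros of $f$. The frequencies therefore become known one after another, and each can be predicted nonlinearly from the earlier ones. What remains is a martingale in the frequency variable, and weak mixing forces it to be Gaussian. This last step is a martingale counterpart of Zsidó's theorem on spectral processes with independent increments, which is used in the proof of the Foiaş–Strătilă theorem (see [6], [12]).

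We use the following notation. Functions on $[-\pi,\pi]$ are identified with functions of $z=e^{i\lambda}$ on the unit circle $\mathbb T$, and $m$ is normalized Lebesgue measure. The norms of $L^2=L^2(m)$ and $L^2(\Omega)$ are both written $\|\cdot\|$. Fourier coefficients are written $\hat\phi(k)$, and $\phi$ is *Hermitian* if $\phi(-\lambda)=\overline{\phi(\lambda)}$. The letter $Z$ denotes a standard Gaussian vector or white noise, independent of the other data. We write $\sigma_n=\sigma_n(f)$, and $C,c$ are positive constants.

Section 2 collects the tools. Section 3 defines the classes of densities and recalls two earlier theorems. The results are stated in Section 4 and proved in Section 5. Section 6 gives examples.

## 2. Preliminaries

### 2.1. Filters

We realize $\xi$ on its path space $\Omega$ with shift $S$, and put $BY=Y\circ S^{-1}$. A random variable $Y$ is identified with the sequence $Y(t)=B^{-t}Y$, so that $\xi=\xi(0)$. The input is *weakly mixing* if $B$ has no nonconstant eigenfunctions. Mixing sequences, in particular i.i.d. ones, have this property.

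Let $\mathcal B$ be the space of $Y\in L^2(\Omega)$ such that $\mathbb E[(B^kY)\overline Y]=\int z^kp_Y\,dm$, $k\in\mathbb Z$, with a bounded function $p_Y$. For $Y\in\mathcal B$ and $\phi\in L^2$ we set $\phi(B)Y=\sum_k\hat\phi(k)Y(-k)$. Then
$$\|\phi(B)Y\|^2=\int|\phi|^2p_Y\,dm, \tag{2.1}$$
and (1.1) reads $X=\psi(B)\xi$.

An orthogonal projection that commutes with $B$ commutes with every $\phi(B)$ and does not increase $p_Y$. Conditional expectation on a shift-invariant $\sigma$-field is such a projection. The same conventions apply on the path space of the pair $(\xi,Z)$.

### 2.2. Orthogonal polynomials

Assume that $f>0$ a.e. Let $\varphi_n$ be the orthonormal polynomials for $|\psi|^2dm$. They have real coefficients. Put
$$\varphi_n^*(z)=z^n\varphi_n(1/z),\qquad u_n=\psi\varphi_n^* .$$
The following facts can be found in [17]. Assertion (c) is Rakhmanov's theorem, and (d) is due to Máté, Nevai and Totik [9].

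**Proposition 2.1.**

(a) *The polynomial $\varphi_n^*$ has no zeros in $|z|\le1$, and $\varphi_n^*(0)=1/\sigma_n$. The polynomials $\varphi_n^*,z\varphi_0,\dots,z\varphi_{n-1}$ are orthonormal for $|\psi|^2dm$.*

(b) *$\|Q/\varphi_n^*\|=\|Q\psi\|$ for every polynomial $Q$ of degree at most $n$.*

(c) *$\varphi_{n+1}^*/\varphi_n^*\to1$ uniformly in $|z|\le1$. In particular, $\sigma_{n+1}/\sigma_n\to1$.*

(d) *$\big\||u_n|-1\big\|\to0$.*

### 2.3. Entropy

For a random vector $U$ with finite second moment, $h(U)\in[-\infty,\infty)$ is its differential entropy, equal to $-\infty$ if $U$ has no density. Conditional entropy is the expected entropy of the conditional law. We use the chain rule, the data processing inequality and the maximum entropy property of the normal law (see [5]).

For real $Y\in L^2(\Omega)$, put $Y^{[k]}=(Y(1),\dots,Y(k))$ and
$$\bar h(Y)=\lim_k\frac{h(Y^{[k]})}k=\inf_k\frac{h(Y^{[k]})}k=h\big(Y(0)\mid Y(t),\,t<0\big).$$
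Also put $\bar h_\varepsilon(Y)=\bar h(Y+\sqrt\varepsilon Z)$.

**Proposition 2.2.** *Let $U,U'$ be random vectors in $\mathbb R^k$ with second moments at most $Mk$.*

(a) (De Bruijn's identity; see [7].) *For $s>0$,*
$$\frac{d}{ds}h(U+\sqrt sZ)=\frac1{2s}\,\mathbb E\big|\mathbb E[Z\mid U+\sqrt sZ]\big|^2 .$$
*Moreover, $h(U+\sqrt sZ)\downarrow h(U)$ as $s\downarrow0$.*

(b) (Polyanskiy and Wu [13].) *With $C$ depending only on $M$ and $\varepsilon>0$,*
$$|h(U+\sqrt\varepsilon Z)-h(U'+\sqrt\varepsilon Z)|\le C\big(k\,\mathbb E|U-U'|^2\big)^{1/2}.$$

It follows that $\bar h_\varepsilon(Y)\downarrow\bar h(Y)$ as $\varepsilon\downarrow0$, and that $\bar h_\varepsilon$ is continuous on real $L^2(\Omega)$.

Let $B_k$ be the cyclic backward shift on $\mathbb R^k$.

**Proposition 2.3.** *If $\phi$ is Riemann integrable and $Y\in\mathcal B$, then*
$$\mathbb E\big|\phi(B_k)Y^{[k]}-(\phi(B)Y)^{[k]}\big|^2=o(k).$$

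*Proof.* For a trigonometric polynomial, the two vectors differ in a bounded number of coordinates. For Riemann integrable $\chi$,
$$\mathbb E|\chi(B_k)Y^{[k]}|^2\le\|p_Y\|_\infty\sum_{j=1}^k|\chi(2\pi j/k)|^2=k\|p_Y\|_\infty\big(\|\chi\|^2+o(1)\big).$$
This bound and (2.1) allow us to approximate $\phi$ in $L^2$ by trigonometric polynomials. ∎

## 3. Asymptotic behavior of the nonlinear error: Auxiliary results

**Definition 3.1.** The class $\mathcal L$ consists of the even spectral densities $f$ with $G(f)=0$ for which $\ln f$ is locally integrable on $\mathbb T\setminus K$, for some closed set $K$ of measure zero.

We may assume that $K$ is symmetric and contains $\lambda=0,\pi$. The class contains every even continuous deterministic density that is positive a.e. The depth of the zeros is unrestricted.

**Definition 3.2.** The subclass $\mathcal L_0\subset\mathcal L$ consists of the even densities $f=ge^{-H}$ with $G(f)=0$, where $1\le H\le\infty$, the function $1/H$ is Hölder continuous on $\mathbb T$, and $g$, $\ln g$ and $\ln H$ are integrable.

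This subclass contains $f_a$ and $\exp\{-|\lambda|^{-\alpha}\}$ for all $\alpha\ge1$. It also contains their products with any even $g$ such that $g,\ln g\in L^1$.

The two earlier results closest to ours are the following. Neither is used in the proofs.

**Theorem B** (Babayan and Ginovyan [1]). *Let $f>0$ a.e. and $G(f)=0$. Let $g=g_0|q|^\alpha$, where $g_0$ is Riemann integrable and bounded below by a positive constant, $q\not\equiv0$ is a real polynomial, $\alpha\in\mathbb R$, and $fg\in L^1$. Then (1.2) holds.*

**Theorem C** (Kanter [8]; see [16] for dependent inputs). *If the input is i.i.d., then $\lim_n\mathcal E_n\ge2\pi G(f)N(\xi)$.*

## 4. Asymptotic behavior of the nonlinear error: The main results

In all the statements, $\psi$ is any Hermitian function with $|\psi|^2=2\pi f$.

**Theorem 4.1.** *If $f\in\mathcal L$ and the input is weakly mixing, then*
$$\limsup_{n\to\infty}\frac{\mathcal E_n}{\sigma_n^2(f)}\le N(\xi).$$
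*In particular, $\mathcal E_n=o(\sigma_n^2(f))$ if $\bar h(\xi)=-\infty$.*

A non-Gaussian law has entropy power strictly below its variance. This gives the following consequence.

**Corollary 4.1.** *Let $f\in\mathcal L$ and let the input be i.i.d. with unit variance. The best linear predictor is asymptotically optimal, in the sense that $\mathcal E_n\sim\sigma_n^2(f)$, if and only if the input is Gaussian.*

**Theorem 4.2.** *Let $f\in\mathcal L$. Relation (1.3) holds in each of the following cases.*

(a) *The input is weakly mixing and is the sum of a stationary sequence and an independent Gaussian white noise of positive variance.*

(b) *The input is i.i.d., $f\in\mathcal L_0$, and $\xi(0)$ has a density $p$ such that, for some $\gamma>0$,*
$$\int|p(x+y)-p(x)|\,dx\le C|y|^\gamma,\qquad y\in\mathbb R. \tag{4.1}$$

(c) *The input is i.i.d., and*
$$\sigma_{n'}(f)/\sigma_n(f)\to1\quad\text{whenever } n\to\infty \text{ and } n'/n\to1. \tag{4.2}$$

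*For every i.i.d. input and every $f\in\mathcal L$, relation (1.3) holds along a set of integers of density one.*

Condition (4.1) holds for every density of bounded variation. Condition (4.2) holds whenever $\sigma_n$ is regularly varying.

The next result is the nonlinear form of Theorem A.

**Theorem 4.3.** *Let $f=f_ag$, where $g$ is even and bounded, with $G(g)>0$. For every weakly mixing input,*
$$\lim_{n\to\infty}n^a\mathcal E_n=c_a\,G(g)\,N(\xi).$$

**Theorem 4.4.** *Let $N(\xi)>0$, and assume the hypotheses of Theorem 4.3 or of one of the cases (a)–(c) of Theorem 4.2. Then*
$$\mathbb E\,\mathrm{KL}\Big(\mathrm{Law}\big(X(0)\mid\mathcal G_n\big)\,\Big\|\,\mathrm{Normal}(\hat X_n,\mathcal E_n)\Big)\to0,$$
*where $\mathrm{KL}$ denotes relative entropy.*

**Remark 4.1.** We do not know whether the exceptional set in the last assertion of Theorem 4.2 can always be removed. Nor do we know whether, for i.i.d. inputs, $\mathcal L$ can be replaced by the class of all a.e. positive deterministic densities.

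## 5. Proofs

Lemmas 5.1–5.6 lead to the upper bound, and Lemmas 5.7–5.10 to the lower bounds. Throughout, $f\in\mathcal L$.

### 5.1. Lemmas

Put
$$T_n=\ln(1/\sigma_n),\qquad \ell_n=\ln|\varphi_n^*|\ \text{ on }\mathbb T,\qquad d\nu_n=T_n^{-1}\ell_n\,dm .$$
We have $T_n\to\infty$. By Proposition 2.1(a),(c), $\int\ell_n\,dm=T_n=o(n)$.

**Lemma 5.1.** *On every closed arc $I$ disjoint from $K$, we have $\ell_n\to-\ln|\psi|$ in $L^1(I)$. Every sequence of indices tending to infinity has a subsequence along which $\nu_n$ converges weakly to a symmetric probability measure $\nu$ on $K$. If $n'=n-O(T_n)$, then along this subsequence $T_{n'}\sim T_n$ and $\nu_{n'}\to\nu$.*

*Proof.* Proposition 2.1(b) with $Q=1$ gives $\int e^{-2\ell_n}dm=\|\psi\|^2$. Hence the negative parts $\ell_n^-$ are bounded in $L^2$. Also $\ell_n^+\le|u_n|+\ln^-|\psi|$, so the $\ell_n$ are uniformly integrable on $I$. They converge in measure to $-\ln|\psi|$ by Proposition 2.1(d). This proves the first assertion.

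The measure $\nu_n$ is symmetric and has total mass one. Its negative part, and its variation on each such $I$, tend to zero. This proves the second assertion.

Finally, $\|\ell_{k+1}-\ell_k\|_\infty\to0$ by Proposition 2.1(c), and $n'\to\infty$. Thus $\|\ell_n-\ell_{n'}\|_\infty=o(T_n)$, which gives the third. ∎

Until the end of Lemma 5.6, we fix $\nu$ and let $n\to\infty$ along any sequence for which $\nu_n\to\nu$. Define the *delay*
$$\tau(\lambda)=\int\frac{d\nu(s)}{2\sin^2((\lambda-s)/2)}\quad(\lambda\notin K),\qquad \tau=\infty\ \text{ on }K .$$
This function is even and greater than $1/2$. It is smooth and strictly convex on each component of $\mathbb T\setminus K$, so its level sets are null.

**Lemma 5.2.** *Let $0\le\alpha<\beta\le\infty$. If $\phi$ is bounded and vanishes a.e. outside $O=\{\alpha<\tau<\beta\}$, then*
$$\sum_{t\notin(\alpha T_n,\,\beta T_n)}|\widehat{u_n\phi}(-t)|^2\to0 .$$

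*Proof.* For bounded $\chi$ we have $\|u_n\chi\|\to\|\chi\|$. By approximation and linearity, we may therefore assume that $\phi$ is supported on a closed arc inside the open set $O$. Choose closed arcs $I'\subset I\subset O$ such that $\operatorname{supp}\phi\subset\operatorname{int}I'$ and $I'\subset\operatorname{int}I$.

The argument of $\varphi_n^*$ is the conjugate function of $\ell_n$. On $I'$ it equals the conjugate function of $\ell_n1_I$ plus $T_n\theta_n$, where
$$\theta_n(\lambda)=\int_{\mathbb T\setminus I}\cot\frac{\lambda-s}2\,d\nu_n(s).$$
The first term converges in measure, by Lemma 5.1 and Kolmogorov's weak type inequality. Together with Proposition 2.1(d), this gives
$$\|u_n\phi-b\,e^{iT_n\theta_n}\|\to0$$
for a fixed function $b$ with $|b|=|\phi|$. By another approximation in $L^2$, we may take $b$ smooth and supported in $I'$.

On $I'$ we have $\theta_n'\to-\tau$ uniformly, and the $\theta_n''$ are uniformly bounded. For large $n$ and $t\notin(\alpha T_n,\beta T_n)$, it follows that $|t+T_n\theta_n'|\ge c(T_n+|t|)$ on $I'$. One integration by parts gives
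$$\Big|\int b\,e^{i(T_n\theta_n+t\lambda)}dm\Big|\le\frac C{T_n+|t|}.$$
The squares of these bounds sum to $O(1/T_n)$. ∎

Let $V_n=\operatorname{span}\{z\psi,\dots,z^n\psi\}\subset L^2$. If $v\in V_n$, then $v(B)\xi$ is $\mathcal G_n$-measurable.

**Lemma 5.3.** *Let $0<\beta<\infty$. If $\phi$ is bounded and vanishes outside $\{\tau>\beta\}$, then*
$$\max_{0\le t\le\beta T_n}\operatorname{dist}(z^{-t}\phi,V_n)\to0 .$$

*Proof.* Let $P$ be the projection onto $V_n$, and put $\tilde u_n=\psi\varphi_n$. By Proposition 2.1(a), $V_n\oplus\mathbb Cu_n=z^{-1}V_n\oplus\mathbb C\tilde u_n$. Hence, for $\chi\in L^2$,
$$\|P(z\chi)\|^2-\|P\chi\|^2=|(\chi,u_n)|^2-|(\chi,\tilde u_n)|^2 .$$
Take $\chi=z^{-t-k}\phi$ and sum over $k\ge1$. Since $P(z^{-k}\phi)\to0$ and $\tilde u_n=z^n\overline{u_n}\,\psi/\overline\psi$, we obtain
$$\|P(z^{-t}\phi)\|^2=\sum_{j>t}\big|\widehat{u_n\overline\phi}(-j)\big|^2-\sum_{j>t+n}\big|\widehat{u_n\phi_1}(j)\big|^2,\qquad\phi_1=\phi\,\overline\psi/\psi .$$
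By Lemma 5.2, uniformly for $0\le t\le\beta T_n$, the first sum tends to $\|\phi\|^2$ and the second to zero. ∎

For $D\subset\mathbb T$, let $\mathcal A(D)$ be the $\sigma$-field generated by the variables $\phi(B)\xi$ with $\phi$ bounded and vanishing outside $D$. It is shift-invariant.

**Lemma 5.4.** *Let $0<\beta<\infty$ and let $Y\in\mathcal B$ be $\mathcal A(\{\tau>\beta\})$-measurable. If $\phi$ is bounded and vanishes on $\{\tau>\beta\}$, then*
$$\operatorname{dist}\big((u_n\phi)(B)Y,\ L^2(\mathcal G_n)\big)\to0 .$$

*Proof.* First we show that
$$\max_{0\le t\le\beta T_n}\operatorname{dist}\big(Y(t),L^2(\mathcal G_n)\big)\to0. \tag{5.1}$$
For a Lipschitz function of finitely many generators of $\mathcal A(\{\tau>\beta\})$, this follows from Lemma 5.3 and (2.1). Such functions are dense in the $L^2$ space of that $\sigma$-field, so (5.1) holds for $Y$.

The errors in (5.1) might add up coherently under the filter. We prevent this by averaging over shifts of the observation window.

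By approximation, assume that $\phi$ vanishes outside $\{\tau<\beta-2\delta\}$ for some small $\delta>0$. By Proposition 2.1(d), we may replace $u_n\phi$ by $w=\phi u_n/|u_n|$. Write $w(B)Y=\sum_tw_tY(t)$, where $w_t=\hat w(-t)$. Put
$$r=\lfloor\delta T_n\rfloor,\qquad n'=n-r,\qquad \Gamma=\mathbb Z\cap[0,\beta T_{n'}],\qquad R_t=Y(t)-\mathbb E[Y(t)\mid\mathcal G_{n'}].$$
By Lemma 5.1, relation (5.1) applies to $n'$. Thus $\max_{t\in\Gamma}\|R_t\|\to0$.

For $1\le k\le r$, the operator $B^k$ maps $L^2(\mathcal G_{n'})$ into $L^2(\mathcal G_n)$. Therefore
$$\operatorname{dist}\big(w(B)Y,L^2(\mathcal G_n)\big)\le\Big\|\sum_{t\in\Gamma}w_{t-k}R_t\Big\|+\Big\|\sum_{t\notin\Gamma}w_{t-k}Y(t)\Big\| .$$
For large $n$, if $t\notin\Gamma$, then $t-k\notin(0,(\beta-2\delta)T_n)$. So the second term tends to zero uniformly in $k$, by Lemma 5.2 and (2.1).

For the first term, Parseval's identity, applied at each point of $\Omega$, gives
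$$\sum_{k=1}^r\Big\|\sum_{t\in\Gamma}w_{t-k}R_t\Big\|^2\le\|\phi\|_\infty^2\sum_{t\in\Gamma}\|R_t\|^2=o(T_n).$$
Since $r\sim\delta T_n$, the first term tends to zero for a suitable choice of $k=k(n)$. ∎

We now order the frequencies by decreasing delay. Put $\rho=1/\tau\in[0,2)$ and, for $s\ge0$,
$$D_s=\{\rho<s\},\qquad\mathcal A_s=\mathcal A(D_s),\qquad\Pi_s=\mathbb E[\,\cdot\mid\mathcal A_s],\qquad Q_s=1_{D_s}(B).$$
These are commuting projections on the closure of $\mathcal B$, and $Q_s$ is strongly continuous in $s$. For $l\ge1$ and $0\le j<2^{l+1}$, set $s_j=j2^{-l}$ and $A_j=D_{s_{j+1}}\setminus D_{s_j}$. Define
$$L_l=\sum_j1_{A_j}(B)\,\Pi_{s_j}.$$
Thus $L_l$ predicts each frequency band from the preceding bands. The $L_l$ are orthogonal projections that commute with $B$ and increase with $l$. Let $L$ be their strong limit, and put
$$\eta=\xi-L\xi .$$
This is a real element of $\mathcal B$.

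**Lemma 5.5.** *Let the input be weakly mixing. For dyadic $s\in[0,2]$, the variable $Q_s\eta$ is $\mathcal A_s$-measurable, and the sequence $(I-Q_s)\eta$ is Gaussian and independent of $\mathcal A_s$. In particular, $\eta$ is a Gaussian sequence.*

*Proof.* **Step 1: martingales.** Let $s$ be dyadic and $l$ large. By the definition of $L_l$, the variables $Q_s\xi$ and $Q_sL_l\xi$ are $\mathcal A_s$-measurable, and
$$\Pi_s(I-Q_s)L_l=\Pi_s(I-Q_s).$$
Letting $l\to\infty$, we get $\Pi_s\eta=Q_s\eta$.

Passing to limits from the right, we find that for bounded $\phi$ and all $s\geq0$,
$$M^\phi_s:=Q_s\phi(B)\eta=\mathbb E[\phi(B)\eta\mid\mathcal A_{s+}].$$
So $M^\phi$ is a square integrable martingale with $M_0^\phi=0$. We complete the filtration and take càdlàg versions. The facts about quadratic covariation used below are in [14, Ch. II].

Up to a null set, $\mathbb T$ is the union of a countable symmetric family of disjoint open arcs $J$, on each of which $\rho$ is continuous and strictly monotone. Let $\lambda_J$ be the inverse of $\rho|_J$, extended outside $\rho(J)$ by a constant value in $J$. Write $M^J=M^{1_J}$. Then
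$$M_s^{\phi1_J}=\int_0^s\phi(\lambda_J(v))\,dM_v^J. \tag{5.2}$$
This is immediate when $\phi\circ\lambda_J$ is a step function. The general case follows from (2.1) and the isometry for stochastic integrals.

**Step 2: the covariations.** Let $\mu_{JJ'}$ be the random measure $d[M^J,\overline{M^{J'}}]$. Covariation is a limit in probability of sums of products of increments, so it commutes with the shift. Since $BM_s^J=M_s^{z1_J}$, formula (5.2) gives
$$\mu_{JJ'}(ds)\circ S^{-1}=e^{i(\lambda_J(s)-\lambda_{J'}(s))}\,\mu_{JJ'}(ds). \tag{5.3}$$

For $J=J'$ the measure is shift-invariant. By ergodicity it equals its mean $d\kappa_J$, where $\kappa_J(s)=\|M_s^J\|^2$. The function $\kappa_J$ is continuous, while the atoms of $\mu_{JJ}$ are the squared moduli of the jumps of $M^J$. Hence $M^J$ has continuous paths.

Now let $J\ne J'$. By the Kunita–Watanabe inequality, $\mu_{JJ'}$ has a bounded density $R(s,\omega)$ with respect to the nonrandom measure $d\kappa_J+d\kappa_{J'}$. We choose it jointly measurable, as a limit of ratios over dyadic intervals. By (5.3) and Fubini's theorem, for almost every $s$ with respect to this measure,
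$$BR(s,\cdot)=e^{i(\lambda_J(s)-\lambda_{J'}(s))}R(s,\cdot).$$
The multiplier differs from $1$ because the arcs are disjoint. Weak mixing gives $R(s,\cdot)=0$, and so $\mu_{JJ'}=0$.

**Step 3: normality.** Let $\phi$ be bounded, Hermitian and supported on finitely many of the arcs. By (5.2) and Step 2, $M^\phi$ is a real continuous martingale with nonrandom quadratic variation. By Lévy's theorem,
$$M_2^\phi-M_s^\phi=\phi(B)(I-Q_s)\eta$$
is Gaussian and independent of $\mathcal A_s$. Taking limits in $L^2$ extends this to all bounded Hermitian $\phi$. Trigonometric polynomials $\phi$ then give every finite real linear combination of the terms of the sequence $(I-Q_s)\eta$. ∎

**Lemma 5.6.** *If the input is weakly mixing, then $G(p_\eta)\le N(\xi)$.*

*Proof.* Fix $l$ and $\varepsilon>0$. Put
$$\eta_j=1_{A_j}(B)\eta,\qquad\zeta_j=1_{A_j}(B)\Pi_{s_j}\xi,\qquad P_j=1_{A_j}(B_k).$$
The $P_j$ are real orthogonal projections in $\mathbb R^k$ whose sum is the identity. Define
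$$U=\sum_jP_j(\eta_j+\zeta_j)^{[k]},\qquad U'=\sum_jP_j\eta_j^{[k]} .$$

Apply the chain rule to the components $P_j(U+\sqrt\varepsilon Z)$, computing each entropy in the range of $P_j$. In the $j$th term, enlarge the conditioning to $\mathcal A_{s_j}$ together with $P_iZ$, $i<j$. By Lemma 5.5, this $\sigma$-field determines the earlier components and the sequence $\zeta_j$, and it is independent of $(\eta_j^{[k]},P_jZ)$. Hence
$$h(U+\sqrt\varepsilon Z)\ge\sum_jh\big(P_j(\eta_j^{[k]}+\sqrt\varepsilon Z)\big)\ge h(U'+\sqrt\varepsilon Z).$$

The discontinuities of $1_{A_j}$ lie in $K$ and in level sets of $\tau$, so $1_{A_j}$ is Riemann integrable. By Proposition 2.3, $U$ and $U'$ differ from $(\eta+L_l\xi)^{[k]}$ and $\eta^{[k]}$, respectively, by vectors with second moment $o(k)$. Proposition 2.2(b) therefore gives
$$\bar h_\varepsilon(\eta+L_l\xi)\ge\bar h_\varepsilon(\eta).$$
Let $l\to\infty$ and then $\varepsilon\to0$. We obtain $N(\xi)\ge N(\eta)$. Since $\eta$ is Gaussian, $N(\eta)=G(p_\eta)$ by the Kolmogorov–Szegő theorem. ∎

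We turn to the lower bounds, and $n$ again runs through all integers. Put
$$d_n=h\big(X(0)\mid\mathcal G_n\big)-\ln\sigma_n=h\big(u_n(B)\xi\mid\mathcal G_n\big),\qquad n\ge0 .$$
Let $d_n^\varepsilon$ be the same quantity for the input $\xi+\sqrt\varepsilon Z$. The maximum entropy property gives
$$\frac{\mathcal E_n}{\sigma_n^2}\ge\frac{e^{2d_n}}{2\pi e}. \tag{5.4}$$

**Lemma 5.7.** *For every input, every $n$ and every $\varepsilon>0$,*
$$d_n^\varepsilon\ge\bar h(\xi)+\frac12\int\Big[\ln(|u_n|^2+\varepsilon)-\frac{\varepsilon\,p_\xi}{|u_n|^2+\varepsilon}\Big]dm. \tag{5.5}$$
*Consequently,*
$$\liminf_{n\to\infty}d_n^\varepsilon\ge\bar h(\xi)-\tfrac\varepsilon2\|\xi\|^2. \tag{5.6}$$

*Proof.* Put $b_0=1$ and $b_j=z\varphi_{j-1}/\varphi_n^*$ for $1\le j\le n$. By Proposition 2.1(a),(b), both $\{b_j\}$ and $\{u_nb_j\}$ are orthonormal systems of Hermitian functions. Let $Y=u_n(B)\xi+\sqrt\varepsilon Z$. Then the vectors
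$$\big((u_nb_j)(B)(\xi+\sqrt\varepsilon Z)\big)_{j=0}^n\qquad\text{and}\qquad\big(b_j(B)Y\big)_{j=0}^n$$
have the same law. Indeed, each is $((u_nb_j)(B)\xi)_j$ plus an independent Gaussian vector with covariance $\varepsilon I$.

In the first vector, the conditional entropy of coordinate $0$ given the others is $d_n^\varepsilon$. For $j\ge1$, the function $b_j$ is analytic in the closed disk and vanishes at $0$, so $b_j(B)Y$ depends only on $Y(t)$, $t<0$. Therefore
$$d_n^\varepsilon\ge\bar h(Y)=\bar h_\varepsilon(u_n(B)\xi).$$

It remains to show that, for Hermitian $u\in L^2$, the quantity $\bar h_\varepsilon(u(B)\xi)$ is at least the right side of (5.5) with $u$ in place of $u_n$. We may assume $\bar h(\xi)>-\infty$. Both expressions are continuous in $u$, so we may take $u$ to be a trigonometric polynomial. Put
$$A=u(B_k),\qquad W=(AA^{\mathsf T}+\varepsilon I)^{-1/2}\big(A\xi^{[k]}+\sqrt\varepsilon Z\big).$$
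The channel $\xi^{[k]}\mapsto W$ preserves the standard normal law. The data processing inequality for relative entropy gives
$$h(W)-\tfrac12\mathbb E|W|^2\ge h(\xi^{[k]})-\tfrac12\mathbb E|\xi^{[k]}|^2 .$$
By Proposition 2.3,
$$\mathbb E|W|^2\ge k\int\frac{|u|^2p_\xi}{|u|^2+\varepsilon}\,dm+o(k).$$
Also,
$$h(A\xi^{[k]}+\sqrt\varepsilon Z)=h(W)+\frac k2\int\ln(|u|^2+\varepsilon)\,dm+o(k).$$
The left side equals $k\,\bar h_\varepsilon(u(B)\xi)+o(k)$, by Propositions 2.2(b) and 2.3. Combining the three displays proves (5.5). Relation (5.6) follows from Proposition 2.1(d). ∎

To remove the added noise, put
$$\hat Z_s=\mathbb E\big[Z(0)\mid\xi(t)+\sqrt sZ(t),\ t\in\mathbb Z\big],\qquad\Delta(\varepsilon)=\int_0^\varepsilon\|\hat Z_s\|^2\,\frac{ds}{2s},\qquad k_n=\sum_{j<n}|\psi\varphi_j|^2 .$$

**Lemma 5.8.** *Let $\bar h(\xi)>-\infty$. Suppose that the input is i.i.d., or that $\|k_n\|_\infty=O(n)$. Then $\Delta(\varepsilon)\to0$ as $\varepsilon\to0$, we have $d_j^\varepsilon\ge d_j$ for all $j$, and*
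$$\sum_{j<n}(d_j^\varepsilon-d_j)\le Cn\,\Delta(\varepsilon),$$
*with $C$ independent of $n$ and $\varepsilon$.*

*Proof.* By martingale convergence,
$$k^{-1}\,\mathbb E\big|\mathbb E[Z^{[k]}\mid\xi^{[k]}+\sqrt sZ^{[k]}]\big|^2\to\|\hat Z_s\|^2 .$$
Proposition 2.2(a) and Fatou's lemma give $\Delta(\varepsilon)\le\bar h_\varepsilon(\xi)-\bar h(\xi)\to0$. The inequality $d_j^\varepsilon\ge d_j$ follows by conditioning in addition on the whole sequence $Z$.

Let $W=((\psi\varphi_j)(B)\xi)_{j<n}$ and $Z'=((\psi\varphi_j)(B)Z)_{j<n}$. The vector $Z'$ is standard Gaussian. Since $\varphi_j$ has leading coefficient $1/\sigma_j$, the chain rule gives
$$\sum_{j<n}d_j=h(W),\qquad\sum_{j<n}d_j^\varepsilon=h(W+\sqrt\varepsilon Z').$$
Conditioning on the whole sequence $\xi+\sqrt sZ$, we obtain
$$\mathbb E\big|\mathbb E[Z'\mid W+\sqrt sZ']\big|^2\le\sum_{j<n}\|(\psi\varphi_j)(B)\hat Z_s\|^2=\int k_n\,p_{\hat Z_s}\,dm\le Cn\|\hat Z_s\|^2 .$$
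In the i.i.d. case, the last step holds because $p_{\hat Z_s}$ is constant and $\int k_n\,dm=n$. Now apply Proposition 2.2(a). ∎

**Lemma 5.9.** *If $f\in\mathcal L_0$, then $\int\ln^-(|u_n|^2+n^{-b})\,dm\to0$ for every $b>0$.*

*Proof.* Let $1/H$ have Hölder exponent $\theta\in(0,1]$, and put $A=n^{\theta/4}$. The function $\min(H,A)$ has Hölder constant $O(A^2)$. By Jackson's theorem, it is within distance $1$ of a real trigonometric polynomial $t$ of degree $O(A^{2/\theta})$. In particular, $0\le t\le A+1$.

On $[0,A+1]$, the Taylor polynomial of $e^x$ of degree $\lceil2A+2\rceil$ lies between $e^x/2$ and $e^x$. Compose it with $t$ and apply the Fejér–Riesz theorem. For large $n$, we get a polynomial $Q$ of degree $O(A^{1+2/\theta})\le n$ with
$$c\,e^{\min(H,A)}\le|Q|^2\le C\,e^{\min(H,A)} .$$

Thus $|Q\psi|^2\le Cg$, and $\|Q/\varphi_n^*\|\le C$ by Proposition 2.1(b). On $\{H\le A\}$ we also have $|Q\psi|^2\ge cg$, so there
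$$\ln^-|u_n|^2\le2|Q/\varphi_n^*|+\ln^-g+C .$$
The right side is uniformly integrable, and the left side tends to zero in measure. Hence the integral over $\{H\le A\}$ tends to zero.

The remaining integral is at most $b\,m\{H>A\}\ln n$. This tends to zero because $\ln H\in L^1$. ∎

The last lemma is a Nikolskii type inequality. Its proof combines truncation with a Remez inequality, as in [4, I].

**Lemma 5.10.** *For $f=f_a$ we have $\|k_n\|_\infty=O(n)$.*

*Proof.* Put $H=\pi a/|\sin\lambda|$. By the extremal property of the reproducing kernel, it suffices to prove that
$$|P|^2e^{-H}\le Cn\int|P|^2e^{-H}dm\quad\text{on }\mathbb T$$
for polynomials $P$ of degree at most $n$, with $n$ large. Reflecting zeros, we may assume that $P$ has none in $|z|<1$.

Choose a smooth nondecreasing function $\chi$ with $\chi(x)\le x$, equal to $x$ on $[0,1]$ and constant on $[2,\infty)$. Put $A=M\sqrt n$ and $H_n=A\chi(H/A)$. Then $H_n\le H$, $\|H_n'\|\le CA^{3/2}$ and $\|H_n''\|\le CA^{5/2}$. Splitting the sum at $|j|=A$ and using the Cauchy–Schwarz inequality, we get
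$$\sum_j|j|\,|\hat H_n(j)|\le CA^2. \tag{5.7}$$

The $L^2$ Remez inequality [11] states that $\int|P|^2dm\le e^{Cn\,m(\mathbb T\setminus E)}\int_E|P|^2dm$ whenever $m(E)\ge1/2$. With $E=\{H\le A/2\}$, it gives
$$\int_{H>A}|P|^2e^{-H_n}dm\le e^{-A+Cn/A+A/2}\int|P|^2e^{-H}dm .$$
Fix $M$ so large that the exponent is negative. If $F$ is the outer function with $|F|^2=e^{-H_n}$, then $\|PF\|^2\le2\int|P|^2e^{-H}dm$.

Let $r=1-1/n$ and $z\in\mathbb T$. By (5.7), $|F(z)|\le C|F(rz)|$. Since $|rz-\zeta|^2\ge r|z-\zeta|^2$ for $|\zeta|\ge1$, we also have $|P(z)|\le2|P(rz)|$. Finally,
$$|(PF)(rz)|^2\le(1-r^2)^{-1}\|PF\|^2\le n\|PF\|^2 .$$
Together with $e^{-H}\le|F|^2$, these bounds prove the lemma. ∎

### 5.2. Proofs of the theorems

*Proof of Theorem 4.1.* Choose a sequence of indices along which the upper limit is attained and $\nu_n\to\nu$. Construct $\eta$ from this $\nu$.

Let $q$ be a real polynomial of degree $d$ with $q(0)=1$, and put $n'=n-d$. By Lemma 5.1, $\nu_{n'}\to\nu$. The variable $(qu_{n'})(B)\xi$ equals $X(0)/\sigma_{n'}$ plus a linear combination of $X(-n),\dots,X(-1)$. Hence
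$$\sqrt{\mathcal E_n}\big/\sigma_{n'}=\operatorname{dist}\big((qu_{n'})(B)\xi,\ L^2(\mathcal G_n)\big).$$

Write $\xi=\eta+(L-L_l)\xi+L_l\xi$. Since $\Pi_0\xi=0$, the last term contributes the finite sum
$$\sum_{j\ge1}(u_{n'}\,q1_{A_j})(B)\,\Pi_{s_j}\xi .$$
By Lemma 5.4 with $\beta=1/s_j$, the distance of each summand from $L^2(\mathcal G_{n'})\subset L^2(\mathcal G_n)$ tends to zero. For the other two terms we use (2.1) and Proposition 2.1(d). As $\sigma_{n'}\sim\sigma_n$, we obtain
$$\limsup\sqrt{\mathcal E_n}\big/\sigma_n\le\|q(B)\eta\|+\|q(B)(L-L_l)\xi\| .$$
Let $l\to\infty$ and take the infimum over $q$. By the Kolmogorov–Szegő theorem and Lemma 5.6,
$$\limsup\frac{\mathcal E_n}{\sigma_n^2}\le\inf_q\int|q|^2p_\eta\,dm=G(p_\eta)\le N(\xi).\qquad∎$$

*Proof of Theorem 4.2.* By Theorem 4.1, we may assume that $\bar h(\xi)>-\infty$. That theorem and (5.4) give $\limsup d_n\le\bar h(\xi)$. They also show that (1.3) follows from
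$$\liminf_{n\to\infty}d_n\ge\bar h(\xi). \tag{5.8}$$

**Step 1: case (a).** Let $\xi=U+\sqrt{\varepsilon_0}\,Z$. For $\varepsilon<\varepsilon_0$, the sequence $\xi$ has the law of $U_\varepsilon=U+\sqrt{\varepsilon_0-\varepsilon}\,Z$ plus an independent Gaussian white noise of variance $\varepsilon$. Applying (5.6) to the input $U_\varepsilon$ gives
$$\liminf d_n\ge\bar h(U_\varepsilon)-\tfrac\varepsilon2\|\xi\|^2 .$$
The derivative in Proposition 2.2(a) is at most $k/(2s)$, so $\bar h(U_\varepsilon)\ge\bar h(\xi)+\frac12\ln(1-\varepsilon/\varepsilon_0)$. Letting $\varepsilon\to0$ proves (5.8).

**Step 2: case (b).** Here $\hat Z_s=\mathbb E[Z\mid\xi(0)+\sqrt sZ]$ with $Z$ scalar. By (4.1),
$$\mathbb E|\hat Z_s|=\int\big|\mathbb E\big[Z\,\big(p(y-\sqrt sZ)-p(y)\big)\big]\big|\,dy\le Cs^{\gamma/2}.$$
Since $\mathbb E|\hat Z_s|^3\le\mathbb E|Z|^3$, the Cauchy–Schwarz inequality gives $\|\hat Z_s\|^2\le Cs^{\gamma/4}$. Hence $\Delta(\varepsilon)\le C\varepsilon^{\gamma/4}$.

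Take $\varepsilon=n^{-8/\gamma}$. All terms of the sum in Lemma 5.8 are nonnegative, so
$$d_n^\varepsilon-d_n\le C(n+1)\Delta(\varepsilon)\to0 .$$
In (5.5), the logarithmic integral has a nonnegative lower limit by Lemma 5.9. The other integrand is bounded and tends to zero in measure. This proves (5.8).

**Step 3: density one.** By Lemma 5.8 and (5.6),
$$\liminf_{n\to\infty}\frac1n\sum_{j<n}d_j\ge\bar h(\xi)-\tfrac\varepsilon2\|\xi\|^2-C\Delta(\varepsilon).$$
Letting $\varepsilon\to0$, we see that the lower limit is at least $\bar h(\xi)$. (For i.i.d. inputs this also follows from the inequality of Zamir and Feder [18].) Since $\limsup d_n\le\bar h(\xi)$, we get
$$\frac1n\sum_{j<n}|d_j-\bar h(\xi)|\to0 .$$
Thus $d_n\to\bar h(\xi)$ along a set $\mathcal N$ of density one, and (1.3) holds along $\mathcal N$.

**Step 4: case (c).** Let $n'$ be the least element of $\mathcal N$ with $n'\ge n$. Then $n'/n\to1$. Conditioning reduces entropy, so
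$$d_n\ge d_{n'}+\ln(\sigma_{n'}/\sigma_n).$$
Now (4.2) gives (5.8). ∎

*Proof of Theorem 4.3.* First let $g=1$. If $N(\xi)=0$, apply Theorem 4.1. Otherwise, observe that Steps 3 and 4 above used independence only to apply Theorem 4.1 and Lemma 5.8. By Lemma 5.10, both are available for every weakly mixing input. Theorem A gives (4.2). Hence (5.8) and (1.3) hold, which proves the claim.

For general $g$, let $F$ be the outer function with $|F|^2=g$ and $F(0)=\sqrt{G(g)}$. Put $\xi'=F(B)\xi$. This is a weakly mixing input, and
$$X=(\psi/F)(B)\xi',\qquad|\psi/F|^2=2\pi f_a .$$
The functions $z^kF$, $k\ge1$, span a dense subspace of $zH^2$. Therefore $\xi$ and $\xi'$ have the same past $\sigma$-field, and $\xi'(0)-F(0)\xi(0)$ is measurable with respect to it. It follows that $N(\xi')=G(g)N(\xi)$. Apply the case $g=1$ to $\xi'$. ∎

*Proof of Theorem 4.4.* The statement concerns only $X$, so in the setting of Theorem 4.3 we may take $g=1$. The expected relative entropy equals
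$$\tfrac12\ln(2\pi e\,\mathcal E_n)-h\big(X(0)\mid\mathcal G_n\big)=\tfrac12\ln\big(2\pi e\,\mathcal E_n/\sigma_n^2\big)-d_n .$$
We have shown that both terms on the right converge to $\bar h(\xi)$. ∎

## 6. Examples

**Example 6.1.** Let $f=f_a$, or let $f(\lambda)=\exp\{-b|\lambda|^{-\alpha}\}$ with $b>0$ and $\alpha\ge1$. Let the input be i.i.d. with unit variance. Table 1 gives the limit of the ratio of the best nonlinear error to the best linear error. The last row follows from Theorem 4.1, and the others from Theorem 4.2(b).

**Table 1.** Values of $\lim\mathcal E_n/\sigma_n^2(f)$.

| Law of $\xi(0)$ | Limit | Approximate value |
|---|---|---|
| normal | $1$ | 1 |
| logistic | $3e^3/(2\pi^3)$ | 0.972 |
| Laplace | $e/\pi$ | 0.865 |
| uniform | $6/(\pi e)$ | 0.703 |
| centered exponential | $e/(2\pi)$ | 0.433 |
| any law without a density | $0$ | 0 |

**Example 6.2.** Let $\xi$ be the stationary ARCH sequence
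$$\xi(t)=s(t)Z(t),\qquad s^2(t)=1-\theta+\theta\,\xi^2(t-1),\qquad0<\theta<1 .$$
It is mixing and uncorrelated, with unit variance. For $f=f_a$, Theorem 4.3 gives
$$\mathcal E_n/\sigma_n^2(f_a)\to\exp\{\mathbb E\ln s^2(0)\}<1 .$$
The past of this input carries no information about its conditional mean. After filtering, its predictable volatility nevertheless reduces the mean squared error by a fixed factor.

**Example 6.3.** Determinism cannot be dropped. Let $G(f)>0$, let $\psi$ be outer, and let the input be i.i.d. and non-Gaussian with unit variance. Then $X$ and $\xi$ have the same past, so $\mathcal E_n\to2\pi G(f)$. Hence $\mathcal E_n/\sigma_n^2(f)\to1>N(\xi)$.

**Example 6.4.** Weak mixing cannot be replaced by ergodicity. Let $v(t)$ have period two and take two distinct positive values $v_0,v_1$. Let $\kappa$ be uniform on $\{0,1\}$ and independent of $Z$. The input $\xi(t)=v(t+\kappa)Z(t)$ is ergodic, and $N(\xi)=v_0v_1$.

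The filter $\psi=\sqrt{2\pi f_a}$ has period $\pi$, so its odd coefficients vanish. Therefore $X(t)=v(t+\kappa)X^0(t)$, where $X^0$ is Gaussian with spectral density $f_a$. Conditioning in addition on $\kappa$, we obtain for every $n$
$$\frac{\mathcal E_n}{\sigma_n^2(f_a)}\ge\frac{v_0^2+v_1^2}2>N(\xi).$$
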